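\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}

\title{\bf Lower bounds beyond Kitaev's for quantum coin-flipping\\
based on bit-commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strong coin-flipping, two parties who do not trust each other try to
produce a shared random bit. Kitaev showed that every quantum protocol has
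bias at least $1/\sqrt2-1/2\approx0.2071$, and general protocols approach
this value. Nayak, Sikora, and Tun\c{c}el studied a simple family of
protocols based on bit-commitment. They proved a lower bound of $0.2487$ for
its four-round members with qubit commitments, and later showed that no
member attains Kitaev's bound exactly. This left open whether the family can
approach that bound as the number of rounds or the dimension grows.

We show that it cannot. Every protocol in the family, with any number of
rounds and messages of any dimension, has bias greater than $0.2269$. For
four rounds we determine the optimal bias: it is exactly $1/4$, with no
restriction on the dimension, even when arbitrary pure commitment states are
allowed. Both proofs are analytical, and both start from a dual solution to
Bob's cheating problem.
\end{abstract}

\tableofcontents

\section{Introduction}

A dual solution to a cheating problem certifies that one party cannot cheat
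much. It also contains information that the other party can exploit. We use
this information to bound the bias of a family of quantum coin-flipping
protocols. This section reviews the task and the known bounds, and then
states our results.

\subsection{Quantum coin-flipping}

Coin-flipping goes back to Blum~\cite{Blu81}. Alice and Bob exchange
messages, after which each outputs a bit or aborts. Honest parties must
output the same uniformly random bit. Let $P^*_{\rA,c}$ be the largest
probability with which a dishonest Alice can make an honest Bob output $c$,
and define $P^*_{\rB,c}$ with the roles exchanged. The \emph{bias} of a
(strong) coin-flipping protocol is the largest of these four probabilities,
minus $1/2$.

Aharonov, Ta-Shma, Vazirani, and Yao~\cite{ATVY00} gave a quantum protocol
with bias below $1/2$. Ambainis~\cite{Amb01} and Spekkens and
Rudolph~\cite{SR01} reached $1/4$ in three rounds, which is optimal for a
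class of three-round protocols in which only Alice commits to a
bit~\cite{Amb01}. Kitaev~\cite{Kit03} proved that every protocol satisfies
\begin{equation}\label{eq:kitaev}
P^*_{\rA,c}\,P^*_{\rB,c}\ \ge\ 1/2 ,
\end{equation}
so the bias is at least $1/\sqrt2-1/2\approx0.2071$; Gutoski and
Watrous~\cite{GW07} gave another proof. Chailloux and Kerenidis~\cite{CK09}
showed that this value can be approached. Their protocols call Mochon's weak
coin-flipping protocols~\cite{Moc07}, for which explicit constructions are
now known~\cite{ARVW24}, and are far more involved than the three-round ones.

\subsection{Lower bounds for protocols based on bit-commitment}

In a protocol based on bit-commitment, each party picks a bit and sends a
quantum state encoding it, one piece at a time. The parties then verify the
states and output the XOR of the bits. Nayak and Shor~\cite{NS03} proved a
lower bound of $1/16$ on the bias of such protocols. Nayak, Sikora, and
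Tun\c{c}el~\cite{NST16} considered the family in which the states are
specified by probability distributions, in the manner of
Mochon~\cite{Moc05}. Following~\cite{NST15}, we call its members
\emph{BCCF-protocols}. On the basis of a large numerical search over four-
and six-round protocols, they conjectured a lower bound of $1/4$ for the
family.

The bounds proved so far are much narrower. For four-round BCCF-protocols,
the bias is at least $0.2487$ if both commitment messages are qubits, and at
least $0.2140$ if Bob's is a qubit~\cite{NST16}. For general BCCF-protocols,
the best result we know of is that the bias is strictly greater than
$1/\sqrt2-1/2$~\cite[Corollary~1.5]{NST15}. That argument analyzes equality
in~\eqref{eq:kitaev}, and gives no gap that is uniform in the dimension or
in the number of rounds.

Two related bounds do hold for any number of rounds, but concern other
problems. Mochon~\cite{Moc05} proved that $1/6$ is the optimal bias for his
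family of weak coin-flipping protocols. Chailloux and Kerenidis~\cite{CK11}
proved a bound of about $0.239$ for bit-commitment itself. As observed
in~\cite{NST16}, the latter does not cover two interleaved commitments.

\subsection{The results}

Our first result separates the entire family from Kitaev's bound.

\begin{theorem}\label{thm:all}
Every BCCF-protocol, with any number of rounds and any message dimensions,
satisfies
\[
P^*_{\rA,c}+P^*_{\rB,c}\ \ge\ 1.4539\qquad\text{for each }c\in\{0,1\}.
\]
In particular, its bias is greater than $0.2269$.
\end{theorem}

For comparison, \eqref{eq:kitaev} bounds this sum by $\sqrt2\approx1.4142$.
Thus no sequence of BCCF-protocols approaches the optimal bias for
coin-flipping.

The proof begins with the cheating strategy for Alice that
underlies~\eqref{eq:kitaev}. This strategy dominates a multiple of each of
her two honest behaviours, with multiples that shrink as Bob's messages
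arrive. Whenever they shrink, we scale the strategy up, and restore its
normalization by subtracting mass that has become useless for one of the two
bits. A potential function decides how to divide the subtraction between the
bits. The resulting guarantee depends only on the final multiples, and hence
not on the number of rounds.

Our second result replaces the bound $0.2487$ by the exact value, and removes
the restrictions on both the dimension and the form of the states.

\begin{theorem}\label{thm:four}
Every four-round protocol based on bit-commitment
(Definition~\ref{def:protocol} with $n=1$), with arbitrary pure commitment
states of any finite dimension, satisfies
\[
\max\{P^*_{\rA,c},\,P^*_{\rB,c}\}\ \ge\ 3/4\qquad\text{for each }c\in\{0,1\}.
\]
Equality is possible only if Alice's first message is independent of her
bit, or Bob's first message reveals his bit perfectly.
\end{theorem}

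The bound is attained, since the three-round protocol with bias $1/4$ can be
written as a four-round BCCF-protocol~\cite{NST16}. Theorem~\ref{thm:four}
proves the four-round case of the conjecture of~\cite{NST16}. It also
explains why the four-round protocols with bias $1/4$ found by that search
were all of the two degenerate types above. The proof uses the fact that Bob
receives all of Alice's state before he is tested, so that he can erase his
record of her first message.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} collects notation and standard facts.
Section~\ref{sec:protocols} defines the protocols and recalls their cheating
problems. Sections~\ref{sec:all} and~\ref{sec:four} prove
Theorems~\ref{thm:all} and~\ref{thm:four}, and may be read independently.
Section~\ref{sec:conclusions} lists open questions. Two elementary
inequalities are verified in the appendix.

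\section{Background and notation}\label{sec:background}

All index sets are finite. Inequalities and inverses of vectors are taken
entry by entry, and $z_+:=\max\{z,0\}$. The standard basis vectors are
$e_x$, and $\preceq$ is the semidefinite order. We write $\tr_A$ both for
the partial trace of a matrix and for summing a vector over an index in $A$.

The fidelity and the trace distance of two density matrices are
$\rF(\rho,\sigma):=\norm{\sqrt\rho\sqrt\sigma}_1^2$ and
$\Delta(\rho,\sigma):=\frac12\norm{\rho-\sigma}_1$. For nonnegative vectors,
$\rF(p,q):=\big(\sum_x\sqrt{p(x)q(x)}\big)^2$. We use the following facts.
\begin{itemize}
\item If a subsystem of a pure state has reduced state $\tau$, then a party
holding the rest can achieve squared overlap $\rF(\tau,\sigma)$ with any
given purification of $\sigma$~\cite{Uhl76}.
\item For any two states there is a measurement whose outcome distributions
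have the same fidelity as the states~\cite{FC95}.
\item Measurements do not increase $\Delta$. Two equally likely states can be
distinguished with probability $(1+\Delta)/2$, and
$\Delta\ge1-\sqrt\rF$~\cite{FvdG99}.
\item Alberti's formula~\cite{Alb83} states that
\begin{equation}\label{eq:alberti}
\rF(\tau,\sigma)=\inf\big\{\inner{\tau}{V}:\ V\succ0,\
\inner{\sigma}{V^{-1}}\le1\big\}.
\end{equation}
For probability vectors, $V$ ranges over positive vectors. In both cases the
feasible set is convex.
\item For a bilinear function on a product of two convex sets in finite
dimension, the maximum over the first set and the infimum over the second
can be exchanged if the first set is compact (the minimax
theorem~\cite{Sio58}).
\end{itemize}

\section{Coin-flipping protocols}\label{sec:protocols}

\subsection{A family of protocols}

Let $A=A_1\times\dots\times A_n$ and $B=B_1\times\dots\times B_n$.

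\begin{definition}[Protocol based on bit-commitment]\label{def:protocol}
Unit vectors $\psi_0,\psi_1\in\C^A\otimes\C^{A'}$ and
$\phi_0,\phi_1\in\C^B\otimes\C^{B'}$ specify the following protocol with
$2n+2$ rounds.
\begin{itemize}
\item Alice and Bob pick uniformly random bits $a$ and $b$, and prepare
$\psi_a$ and $\phi_b$.
\item For $t=1,\dots,n$, Alice sends $A_t$ and then Bob sends $B_t$.
\item Alice sends $a$ and $A'$. Then Bob sends $b$ and $B'$.
\item Bob tests the registers he received by projecting onto $\psi_a$, and
Alice tests hers by projecting onto $\phi_b$. A party whose test succeeds
outputs $a\oplus b$, and otherwise aborts.
\end{itemize}
It is a \emph{BCCF-protocol} if $A'=A$, $B'=B$, and
\[
\psi_a=\sum_{x\in A}\sqrt{\alpha_a(x)}\,e_x\otimes e_x,\qquad
\phi_b=\sum_{y\in B}\sqrt{\beta_b(y)}\,e_y\otimes e_y
\]
for probability distributions $\alpha_0,\alpha_1$ on $A$ and
$\beta_0,\beta_1$ on $B$.
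\end{definition}

Exchanging $\phi_0$ and $\phi_1$ exchanges the two outcomes. It therefore
suffices to prove both theorems for $c=0$.

\subsection{Cheating strategies as optimization problems}

Consider a BCCF-protocol. It is convenient to treat Alice's bit as one more
message. Put $A_{n+1}:=\{0,1\}$ and $\alpha_a^{n+1}:=\alpha_a\otimes e_a$.
For $0\le t\le n$, let $\alpha_a^t$ be the marginal of $\alpha_a$ on
$A_1\times\dots\times A_t$, so that $\alpha_a^0=1$.

A \emph{strategy for Alice} is a family of nonnegative vectors
$s_y^t\in\R^{A_1\times\dots\times A_t}$, for $y\in B$ and $0\le t\le n+1$,
such that
\[
s_y^0=1,\qquad \tr_{A_t}(s_y^t)=s_y^{t-1}\quad(t\ge1),\qquad
s_y^t\text{ depends on $y$ only through }y_1,\dots,y_{t-1}.
\]
A \emph{strategy for Bob} is a conditional distribution of the form
\[
p(y|x)=\prod_{t=1}^n p_t(y_t\,|\,x_1,\dots,x_t,y_1,\dots,y_{t-1}).
\]
These two sets are the cheating polytopes of~\cite{NST16}. The next theorem
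is from~\cite{NST16}; see also~\cite[Theorems~3.4 and~3.7]{NST15}.

\begin{theorem}[Reduced problems]\label{thm:reduced}
In a BCCF-protocol,
\begin{align*}
P^*_{\rA,0}&=\max_s\ \frac12\sum_{a\in\{0,1\}}\sum_{y\in B}
\beta_a(y)\,\rF\big(s_y^{n+1},\alpha_a^{n+1}\big),\\
P^*_{\rB,0}&=\max_p\ \frac12\sum_{a\in\{0,1\}}
\rF\Big(\sum_{x\in A}\alpha_a(x)\,p(\cdot|x),\ \beta_a\Big),
\end{align*}
where $s$ and $p$ range over strategies for Alice and for Bob.
\end{theorem}

\section{A lower bound for any number of rounds}\label{sec:all}

Throughout this section we fix a BCCF-protocol.

\subsection{A strategy for Alice from Bob's dual}

We first recall how a dual solution for Bob yields a strategy for Alice.
This is the idea behind Kitaev's bound, in the form given in~\cite{GW07},
applied to the dual of the reduced problem studied in~\cite{NST15}.

\begin{lemma}\label{lem:dominate}
For every $P>P^*_{\rB,0}$ there are numbers $v_a(y)\in(0,1]$ and a strategy
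$w$ for Alice such that, for both values of $a$,
\begin{align}
w_y^{n+1}&\ \ge\ v_a(y)\,\alpha_a^{n+1}\qquad\text{for all }y\in B,
\label{eq:dominate}\\
\sum_{y\in B}\frac{\beta_a(y)}{2v_a(y)}&\ \le\ P.\label{eq:cost}
\end{align}
\end{lemma}

\begin{proof}
Insert~\eqref{eq:alberti} into Bob's reduced problem and apply the minimax
theorem. This gives positive vectors $V_0,V_1$ with
$\sum_y\beta_a(y)/V_a(y)\le1$ such that
\[
\frac12\sum_{x,y}p(y|x)\sum_a\alpha_a(x)V_a(y)\le P
\]
for every strategy $p$. Put $v_a:=V_a/(2P)$. Then~\eqref{eq:cost} holds, and
\begin{equation}\label{eq:bobvalue}
\sum_{x,y}p(y|x)\sum_a\alpha_a(x)v_a(y)\le1\qquad\text{for every strategy }p.
\end{equation}
Define, with entrywise maxima,
\[
G_y^{n+1}:=\sum_a v_a(y)\,\alpha_a^{n+1},\qquad
G_y^t:=\max_{y_t}\ \tr_{A_{t+1}}(G_y^{t+1})\quad(t=n,\dots,1).
\]
The vector $G_y^t$ depends only on $y_1,\dots,y_{t-1}$. If Bob always answers
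with a maximizing $y_t$, the left side of~\eqref{eq:bobvalue} equals
$\tr_{A_1}(G_y^1)$. Hence $\tr_{A_1}(G_y^1)\le1$.

Let $\mu_t$ be the uniform distribution on $A_t$. Set $w_y^0:=1$ and
\[
w_y^t:=G_y^t+\big(w_y^{t-1}-\tr_{A_t}(G_y^t)\big)\otimes\mu_t
\qquad(t=1,\dots,n+1).
\]
By induction, the vector in parentheses is nonnegative and $w_y^t\ge G_y^t$.
So $w$ is a strategy satisfying~\eqref{eq:dominate}. Summing the entries
of~\eqref{eq:dominate} gives $v_a(y)\le1$.
\end{proof}

By~\eqref{eq:dominate}, $\rF(w_y^{n+1},\alpha_a^{n+1})\ge v_a(y)$. Together
with~\eqref{eq:cost} and Jensen's inequality, this
recovers~\eqref{eq:kitaev}. The critical case is $v_a(y)\approx1/\sqrt2$, and
the next proposition shows that Alice can do better there.

\begin{proposition}\label{prop:improve}
Let $w$ be a strategy for Alice satisfying~\eqref{eq:dominate} for some
numbers $v_a(y)\in(0,1]$. Then there is a strategy $s$ for Alice such that
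\[
\rF\big(s_y^{n+1},\alpha_a^{n+1}\big)\ \ge\ 1.4539-\frac1{2v_a(y)}
\qquad\text{for all }a\in\{0,1\},\ y\in B.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $P>P^*_{\rB,0}$, and apply Lemma~\ref{lem:dominate} and
Proposition~\ref{prop:improve}. By Theorem~\ref{thm:reduced}
and~\eqref{eq:cost},
\[
P^*_{\rA,0}\ \ge\ \frac12\sum_a\sum_y\beta_a(y)
\Big(1.4539-\frac1{2v_a(y)}\Big)\ \ge\ 1.4539-P .
\]
Now let $P$ decrease to $P^*_{\rB,0}$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:improve}.

\subsection{Configurations}

For $u\in(0,1]$ let $k(u):=\min\{1/u,\,3/2\}$, and let $k(0):=3/2$. Then
$k(u)$ is nonincreasing, while $u\,k(u)=\min\{1,3u/2\}$ is nondecreasing. Our
potential function, defined for $k_0,k_1\in[1,3/2]$, is
\[
q(k_0,k_1):=k_1-1+\tfrac12(k_0-1)^2-\tfrac12(k_0-k_1)_+^2 .
\]
Direct calculation gives $q(1,1)=0$ and
\begin{gather}
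q(k_0,k_1)+q(k_1,k_0)=k_0k_1-1,\label{eq:qsum}\\
\frac{\partial q}{\partial k_1}(k_0,k_1)=1+(k_0-k_1)_+\in[1,k_0].
\label{eq:qder}
\end{gather}

\begin{definition}[Configuration]\label{def:config}
Fix $y\in B$ and $0\le t\le n+1$. Given $u_0,u_1\in[0,1]$, write
\[
k_a:=k(u_a),\qquad\kappa:=k_0k_1,\qquad S_a:=w_y^t-u_a\alpha_a^t .
\]
A \emph{configuration at level $t$} is a tuple $(u_0,u_1,Q_0,Q_1)$, with
$Q_0,Q_1\in\R^{A_1\times\dots\times A_t}$, such that
\begin{gather}
0\le Q_a\le\kappa S_a\qquad(a=0,1),\label{eq:cap}\\
\norm{Q_1}_1=q(k_0,k_1),\qquad\norm{Q_0}_1=q(k_1,k_0).\label{eq:mass}
\end{gather}
Its \emph{balance} is the vector $L:=\kappa w_y^t-Q_0-Q_1$.
\end{definition}

The vector $S_a$ is the part of $w_y^t$ that is not needed for revealing $a$
with weight $u_a$. The balance is obtained by scaling $w_y^t$ up and
subtracting mass within these two parts. By~\eqref{eq:qsum} its entries sum
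to $1$, although some may be negative. Note that~\eqref{eq:cap} implies
$0\le S_a\le w_y^t$.

We need two operations on configurations. The first is used when Bob sends a
message, and the second when Alice does.

\begin{lemma}[Lowering]\label{lem:lower}
Given a configuration, one may decrease $u_0$ or $u_1$ to any smaller
nonnegative value, and modify $Q_0,Q_1$, so as to obtain a configuration at
the same level with the same balance.
\end{lemma}

\begin{proof}
The definition is symmetric in the two indices, so suppose $u_1$ decreases to
$u_1'$. Primes denote new values, and $w:=w_y^t$. Let $\delta:=k_1'-k_1\ge0$,
so that $\kappa'=\kappa+k_0\delta$. For a parameter $\chi\in[0,1]$, set
\[
Q_0':=Q_0+k_0\delta\,\chi S_0,\qquad Q_1':=Q_1+k_0\delta\,(w-\chi S_0).
\]
The balance is unchanged, and both vectors are nonnegative since
$0\le S_0\le w$. Clearly $Q_0'\le\kappa'S_0$. Since $u_1'k_1'\le u_1k_1$, we
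also have
\[
Q_1'\ \le\ \kappa S_1+k_0\delta\,w\ =\ \kappa'w-\kappa u_1\alpha_1^t
\ \le\ \kappa'w-\kappa'u_1'\alpha_1^t\ =\ \kappa'S_1' .
\]
Thus~\eqref{eq:cap} holds for every $\chi$.

It remains to choose $\chi$. As $\norm{w}_1=1$ and $\norm{S_0}_1=1-u_0$,
\[
\norm{Q_1'}_1-\norm{Q_1}_1=k_0\delta\,\big(1-\chi(1-u_0)\big).
\]
As $\chi$ varies, this takes every value in $[u_0k_0\delta,\,k_0\delta]$. That
interval contains $[\delta,k_0\delta]$, and hence, by~\eqref{eq:qder}, it
contains $q(k_0,k_1')-q(k_0,k_1)$. Take the smallest $\chi$ for which
$\norm{Q_1'}_1=q(k_0,k_1')$. Since
$\norm{Q_0'}_1+\norm{Q_1'}_1=\kappa'-1$, identity~\eqref{eq:qsum} gives
$\norm{Q_0'}_1=q(k_1',k_0)$.
\end{proof}

\begin{lemma}[Extension]\label{lem:extend}
Consider a configuration at level $t-1$ with balance $L$, and suppose that
$w_y^t\ge u_a\alpha_a^t$ for $a=0,1$. Then there is a configuration at level
$t$, with the same $u_0,u_1$, whose balance $L'$ satisfies
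$\tr_{A_t}(L')=L$.
\end{lemma}

\begin{proof}
The vectors $S_a':=w_y^t-u_a\alpha_a^t$ are nonnegative, and
$\tr_{A_t}(S_a')=S_a$. For $x\in A_1\times\dots\times A_{t-1}$ and
$x_t\in A_t$, set
\[
Q_a'(x,x_t):=\frac{Q_a(x)}{S_a(x)}\,S_a'(x,x_t).
\]
If $S_a(x)=0$ then $Q_a(x)=0$, and we read the ratio as $0$. The ratio lies in
$[0,\kappa]$, which gives~\eqref{eq:cap}. Moreover $\tr_{A_t}(Q_a')=Q_a$,
which gives~\eqref{eq:mass} and $\tr_{A_t}(L')=L$.
\end{proof}

Mixing the balance with $w$ removes its negative entries and gives a vector
of high fidelity.

\begin{lemma}\label{lem:fidelity}
Consider a configuration at level $t$ with balance $L$, and let
$s:=(9w_y^t+4L)/13$. Then $s\ge0$. Moreover, for each $a$ with $u_a>0$ we have
$\sqrt{\rF(s,\alpha_a^t)}\ge f(u_a)$, where
\begin{equation}\label{eq:f}
f(u):=\sqrt{\frac u{13}}\,\Big(3+m(u)\big(\sqrt{9+6k(u)}-3\big)\Big),\qquad
m(u):=1-\frac{1+(k(u)-1)^2}{3u\,k(u)} .
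\end{equation}
\end{lemma}

\begin{proof}
Write $w:=w_y^t$. Since $Q_a\le\kappa w$ and $\kappa\le9/4$, we have
$L\ge-\kappa w\ge-\frac94w$. Hence $s\ge0$.

By symmetry, take $a=0$, and write $u:=u_0$ and $\alpha:=\alpha_0^t$. By
Lemma~\ref{lem:lower} we may lower $u_1$ to $0$ without changing $s$. Then
\[
S_1=w,\qquad\kappa=\tfrac32k(u),\qquad
\norm{Q_1}_1=q\big(k(u),\tfrac32\big)=\tfrac12\big(1+(k(u)-1)^2\big).
\]
By~\eqref{eq:cap} we can write $Q_1(x)=\kappa\,r(x)\,w(x)$ with
$r(x)\in[0,1]$. Using $Q_0\le\kappa S_0$, $w=u\alpha+S_0$ and $4\kappa\le9$,
we obtain, entry by entry,
\begin{align*}
13s&\ \ge\ \big(9+4\kappa(1-r)\big)\,w-4\kappa S_0\\
&\ =\ \big(9+4\kappa(1-r)\big)\,u\alpha+(9-4\kappa r)\,S_0
\ \ge\ \big(9+4\kappa(1-r)\big)\,u\alpha .
\end{align*}
Concavity of the square root gives
$\sqrt{9+4\kappa(1-r)}\ge3+(1-r)(\sqrt{9+4\kappa}-3)$. Therefore
\[
\sum_x\sqrt{s(x)\alpha(x)}\ \ge\ \sqrt{\frac u{13}}\,
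\Big(3+\big(1-\inner{\alpha}{r}\big)\big(\sqrt{9+4\kappa}-3\big)\Big).
\]
Finally, $4\kappa=6k(u)$, and $u\alpha\le w$ implies
$\inner{\alpha}{r}\le\norm{Q_1}_1/(\kappa u)=1-m(u)$.
\end{proof}

The following estimate is proved in Appendix~\ref{app:all}.

\begin{lemma}\label{lem:scalar1}
For all $u\in(0,1]$, we have $\big(f(u)_+\big)^2+\dfrac1{2u}\ge1.4539$.
\end{lemma}

\subsection{The improved strategy}

\begin{proof}[Proof of Proposition~\ref{prop:improve}]
Let $v_a^0(y):=1$, and for $1\le t\le n+1$ let
\[
v_a^t(y):=\max\{v_a(y'):\ y'\in B,\ y_i'=y_i\text{ for all }i<t\}.
\]
These numbers are nonincreasing in $t$, and $v_a^{n+1}(y)=v_a(y)$. For each
$y'$ in the maximum we have $w_{y'}^t=w_y^t$. Taking marginals
in~\eqref{eq:dominate} thus gives
\begin{equation}\label{eq:prefix}
w_y^t\ \ge\ v_a^t(y)\,\alpha_a^t .
\end{equation}

For each $y$, start at level $0$ with the configuration $(1,1,0,0)$, whose
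balance is $L_y^0=1$. For $t=1,\dots,n+1$, use Lemma~\ref{lem:lower} to lower
$u_0$ to $v_0^t(y)$ and then $u_1$ to $v_1^t(y)$. Then use
Lemma~\ref{lem:extend}, whose hypothesis is~\eqref{eq:prefix}, to pass to
level $t$. Let $L_y^t$ be the resulting balance, so that
$\tr_{A_t}(L_y^t)=L_y^{t-1}$.

Both operations are deterministic, and up to level $t$ they use $y$ only
through $w_y^j$ and $v_a^j(y)$ for $j\le t$. Hence $L_y^t$ depends only on
$y_1,\dots,y_{t-1}$. By Lemma~\ref{lem:fidelity}, the vectors
\[
s_y^t:=\frac{9w_y^t+4L_y^t}{13}
\]
are nonnegative, so they form a strategy for Alice. At level $n+1$ we have
$u_a=v_a(y)$, and Lemmas~\ref{lem:fidelity} and~\ref{lem:scalar1} give the
claimed bound.
\end{proof}

\section{A tight bound for four-round protocols}\label{sec:four}

Now let $n=1$, and let the states $\psi_a,\phi_b$ be arbitrary. Define
\[
\rho_a:=\tr_{A'}(\psi_a\psi_a^*),\quad
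\sigma_b:=\tr_{B'}(\phi_b\phi_b^*),\quad
g:=\sqrt{\rF(\rho_0,\rho_1)},\quad
\Delta:=\Delta(\sigma_0,\sigma_1).
\]
The reduced states need not commute, so we do not use
Theorem~\ref{thm:reduced}.

\subsection{Cheating Alice}

For Alice, a strategy of Nayak and Shor suffices. She prepares a state whose
reduction to $A$ has fidelity at least $(1+g)/2$ with both $\rho_0$ and
$\rho_1$. She then measures Bob's message to guess $b$, and opens her
commitment to her guess.

\begin{lemma}[{\cite[proof of Theorem~2.2]{NS03}}]\label{lem:alice}
$P^*_{\rA,0}\ge(1+g)(1+\Delta)/4$.
\end{lemma}

\subsection{Cheating Bob}

Fix a measurement on $A$ whose outcome distributions $\alpha_0,\alpha_1$ on
$\rho_0,\rho_1$ satisfy $\sum_x\sqrt{\alpha_0(x)\alpha_1(x)}=g$. Call a pair
$(V_0,V_1)$ of positive definite matrices on $\C^B$ \emph{feasible} if
$\inner{\sigma_a}{V_a^{-1}}\le1$ for $a=0,1$, and let
\[
W(V_0,V_1):=\frac12\sum_x
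\lambda_{\max}\big(\alpha_0(x)V_0+\alpha_1(x)V_1\big).
\]

\begin{lemma}\label{lem:bobdual}
$P^*_{\rB,0}\ge\inf W(V_0,V_1)$, where the infimum is over feasible pairs.
\end{lemma}

\begin{proof}
Bob performs the measurement coherently. Controlled on the outcome $x$, he
prepares a purification of a state $\tau_x$ on $B$, and he sends $B$. Given
$a$, the global state is pure. After Alice's second message, Bob holds all of
it except $B$, whose state is $\sum_x\alpha_a(x)\tau_x$. He announces $b=a$
and, by Uhlmann's theorem, can pass Alice's test with probability
$\rF(\sum_x\alpha_a(x)\tau_x,\sigma_a)$. By~\eqref{eq:alberti},
\[
P^*_{\rB,0}\ \ge\ \max_{(\tau_x)}\ \inf_{(V_0,V_1)}\
\frac12\sum_x\inner{\tau_x}{\alpha_0(x)V_0+\alpha_1(x)V_1}.
\]
The minimax theorem completes the proof.
\end{proof}

We next reduce an arbitrary feasible pair to two real parameters. For
$0\le z\le u\le1$ and $\eta\in[0,1]$, define
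\[
D:=1+u^2-zu\ \ge 1,\qquad
H(\eta,z,u):=\frac{1-\eta}2+\frac{1+\eta(2u+u^2)}{2D}.
\]

\begin{lemma}\label{lem:twoparam}
Suppose $g>0$ and $0\le\eta\le1-\Delta$. Then
\[
P^*_{\rB,0}\ \ge\ \min_{0\le z\le u\le1}\
\max\{1,H(\eta,z,u)\}\,\Big(1-\frac{gz}2\Big).
\]
\end{lemma}

\begin{proof}
Fix a feasible pair. Let $R_a:=\lambda_{\max}(V_a)$, $T_a:=V_a/R_a$ and
$R:=(R_0+R_1)/2$. Then $0\prec T_a\preceq\id$, and feasibility gives
\begin{equation}\label{eq:R}
R_a\ \ge\ \inner{\sigma_a}{T_a^{-1}}\ \ge\ 1 .
\end{equation}
By Lemma~\ref{lem:bobdual}, it suffices to find $0\le z\le u\le1$ with
$W(V_0,V_1)\ge R(1-gz/2)$ and $R\ge H(\eta,z,u)$.

For each $x$ with $\alpha_0(x)\alpha_1(x)>0$, put
\[
u_x:=\sqrt{\frac{\alpha_1(x)R_1}{\alpha_0(x)R_0}},\qquad
z_x:=\lambda_{\min}\big(u_x^{-1}(\id-T_0)+u_x(\id-T_1)\big)\ \ge0 .
\]
Such $x$ exist because $g>0$. For them,
\[
\lambda_{\max}\big(\alpha_0(x)V_0+\alpha_1(x)V_1\big)
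=\alpha_0(x)R_0+\alpha_1(x)R_1-z_x\sqrt{\alpha_0(x)\alpha_1(x)R_0R_1}.
\]
For all other $x$, the same identity holds without the last term. Let $z$ be
the largest $z_x$, and let $u$ be the corresponding $u_x$. Summing over $x$
and using $\sqrt{R_0R_1}\le R$ yields $W(V_0,V_1)\ge R(1-gz/2)$.

Exchanging the indices $0$ and $1$ throughout replaces $u$ by $1/u$ and
preserves $R$, $z$ and $\Delta$. So we may assume $u\le1$. We have
\begin{equation}\label{eq:z}
u^{-1}(\id-T_0)+u(\id-T_1)\ \succeq\ z\,\id .
\end{equation}
Evaluating this on a unit eigenvector of $T_0$ with eigenvalue $1$ shows that
$z\le u$. Rearranging~\eqref{eq:z} gives $T_0\preceq D\,\id-u^2T_1$, and
hence $T_0^{-1}\succeq(D\,\id-u^2T_1)^{-1}$.

Let $\lambda_y\in(0,1]$ be the eigenvalues of $T_1$, and let $\beta_a$ be the
distribution obtained by measuring $\sigma_a$ in a corresponding orthonormal
eigenbasis. By~\eqref{eq:R},
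\[
2R\ \ge\ \sum_y\Big(\frac{\beta_0(y)}{D-u^2\lambda_y}
+\frac{\beta_1(y)}{\lambda_y}\Big).
\]
The coefficients satisfy
\[
\frac1{D-u^2\lambda_y}\ge\frac1D,\qquad\frac1{\lambda_y}\ge1,\qquad
\frac1{D-u^2\lambda_y}+\frac{u^2}{u^2\lambda_y}\ge\frac{(1+u)^2}D,
\]
the last by the Cauchy--Schwarz inequality. Since
$\sum_y\min\{\beta_0(y),\beta_1(y)\}\ge1-\Delta\ge\eta$, there is a
nonnegative vector $\gamma$ of total mass $\eta$ with $\gamma\le\beta_0$ and
$\gamma\le\beta_1$. Apply the three bounds to $\beta_0-\gamma$,
$\beta_1-\gamma$ and $\gamma$, respectively. This gives
\[
2R\ \ge\ (1-\eta)\Big(\frac1D+1\Big)+\eta\,\frac{(1+u)^2}D\ =\ 2H(\eta,z,u).
\qedhere
\]
\end{proof}

\subsection{Combining the two bounds}

The following inequality is proved in Appendix~\ref{app:four}.

\begin{lemma}\label{lem:scalar2}
Let $0\le z\le u\le1$, $\eta\in[0,1/2]$ and $g=(1+\eta)/(2-\eta)$. Then
\[
\max\{1,H(\eta,z,u)\}\,\Big(1-\frac{gz}2\Big)\ \ge\ \frac34 ,
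\]
and the inequality is strict when $0<\eta<1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Assume $P^*_{\rA,0}\le3/4$. We must show that $P^*_{\rB,0}\ge3/4$, and that
this is strict unless $g=1$ (that is, $\rho_0=\rho_1$) or $\Delta=1$.

If $g<1/2$, Bob guesses $a$ from the first message and plays honestly with
$b$ equal to his guess. He succeeds with probability
$(1+\Delta(\rho_0,\rho_1))/2\ge1-g/2>3/4$.

If $g\ge1/2$, put $\eta:=(2g-1)/(1+g)\in[0,1/2]$, so that
$g=(1+\eta)/(2-\eta)$. Lemma~\ref{lem:alice} gives $1+\Delta\le3/(1+g)$, which
says $\eta\le1-\Delta$. Lemmas~\ref{lem:twoparam} and~\ref{lem:scalar2} now
give $P^*_{\rB,0}\ge3/4$. The minimum in Lemma~\ref{lem:twoparam} is attained,
so the inequality is strict for $1/2<g<1$.

Finally, suppose $g=1/2$ and $\Delta<1$, and apply Lemma~\ref{lem:twoparam}
with $\eta=1-\Delta>0$ instead. For $z<1$, the expression being minimized is
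at least $1-z/4>3/4$. For $z=u=1$, it equals $\frac34(1+\eta)>3/4$. So the
inequality is strict in this case too.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We showed that BCCF-protocols have bias greater than $0.2269$, however many
rounds they use and however large their messages are. Protocols with nearly
optimal bias must therefore lie outside this family. With four rounds, the
optimal bias is $1/4$ even for arbitrary pure commitment states, and it is
attained only when one of the two commitments is degenerate.

We do not claim that the constant in Theorem~\ref{thm:all} is optimal, and we
have not determined the least bias of BCCF-protocols with six or more rounds.
It would also be interesting to extend Theorem~\ref{thm:all} to arbitrary
commitment states. Our proof takes maxima over Bob's future messages and
divides mass entry by entry in Lemma~\ref{lem:extend}, and neither step has a
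direct analogue for noncommuting matrices.

\appendix

\section{The inequality for any number of rounds}\label{app:all}

\begin{proof}[Proof of Lemma~\ref{lem:scalar1}]
We treat the two ranges in the definition of $k(u)$ separately.

\emph{Case $0<u\le2/3$.} Here $k(u)=3/2$ and $m(u)=1-5/(18u)$. With
$d:=5(\sqrt2-1)/18$, formula~\eqref{eq:f} becomes
\[
f(u)=3\sqrt{\frac u{13}}\,\Big(\sqrt2-\frac du\Big).
\]
If $f(u)<0$, then $u<d/\sqrt2<1/10$, and so $1/(2u)>5$. Otherwise, the
inequality of arithmetic and geometric means gives
\begin{align*}
f(u)^2+\frac1{2u}
&=\frac{18}{13}\,u+\Big(\frac{9d^2}{13}+\frac12\Big)\frac1u
-\frac{5(2-\sqrt2)}{13}\\
&\ge2\sqrt{\frac{18}{13}\Big(\frac{9d^2}{13}+\frac12\Big)}
-\frac{5(2-\sqrt2)}{13}
\ >\ 1.67928-0.22531\ >\ 1.4539 .
\end{align*}

\emph{Case $2/3\le u\le1$.} Write $k(u)=1/u=1+\xi$ with $\xi\in[0,1/2]$. Then
$m:=m(u)=(2-\xi^2)/3\in[7/12,\,2/3]$, and
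$\sqrt{13}\,f(u)=(1-m)\sqrt{9u}+m\sqrt{9u+6}$ is positive. Squaring,
\[
13f(u)^2=9u+6m-m(1-m)\big(\sqrt{9u+6}-\sqrt{9u}\big)^2 .
\]
We have $m(1-m)\le35/144$. The squared difference decreases in $u$, so it is
at most $(\sqrt{12}-\sqrt6)^2=18-12\sqrt2$. Since
$\frac{35}{144}\cdot\frac{18-12\sqrt2}{13}<0.0193$,
\[
f(u)^2+\frac1{2u}\ \ge\ h(\xi)-0.0193,\qquad
h(\xi):=\frac9{13(1+\xi)}+\frac{4-2\xi^2}{13}+\frac{1+\xi}2 .
\]
On $[0,1/2]$ we have $13h''(\xi)=18/(1+\xi)^3-4>0$, so $h$ lies above its
tangent at $\xi=1/3$. As $h(1/3)=691/468$ and $h'(1/3)=5/624$,
\[
h(\xi)\ \ge\ \frac{691}{468}-\frac13\cdot\frac5{624}
\ =\ \frac{2759}{1872}\ >\ 1.4738 .
\]
Hence $f(u)^2+1/(2u)>1.4545$ in this case.
\end{proof}

\section{The inequality for four rounds}\label{app:four}

\begin{proof}[Proof of Lemma~\ref{lem:scalar2}]
If $gz<1/2$, then $1-gz/2>3/4$ and we are done. So assume $gz\ge1/2$. Since
$g\le1$, this means that
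\[
z\ge\frac12\qquad\text{and}\qquad
\eta_0\le\eta\le\frac12,\quad\text{where }\eta_0:=\frac{2-2z}{1+2z}.
\]
Fix $z$ and $u$, regard $g=(1+\eta)/(2-\eta)$ as a function of $\eta$, and let
\[
E(\eta):=H(\eta,z,u)-\frac3{4-2gz}.
\]
It suffices to show that $E(\eta)\ge0$ on $[\eta_0,1/2]$, with strict
inequality when $0<\eta<1/2$.

If $z=1$, then $u=1$ and
\[
E(\eta)=1+\eta-\frac{2-\eta}{2-2\eta}=\frac{\eta(1-2\eta)}{2-2\eta},
\]
as required.

Now let $1/2\le z<1$. The function $H$ is affine in $\eta$. The function
$3/(4-2gz)$ is convex and increasing in $g$, and $g$ is convex in $\eta$.
Thus $E$ is concave, and it is enough to show that it is positive at both
endpoints. At $\eta=1/2$ we have $g=1$, and at $\eta=\eta_0$ we have
$gz=1/2$. Hence
\begin{align*}
4D(2-z)\,E(1/2)&=-2(1+z)u^2+(4+2z+z^2)u-3z,\\
2D\,E(\eta_0)&=\eta_0(2u+zu-1)-u(u-z).
\end{align*}
Both right-hand sides are concave in $u$, so we need only check $u=z$ and
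$u=1$. There, the first takes the values $z(1-z^2)$ and $(1-z)(2-z)$. The
second takes the values $\eta_0(z^2+2z-1)$ and $(1-z)/(1+2z)$. All four are
positive for $1/2\le z<1$.
\end{proof}

\end{document}
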